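\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\D}{\mathcal D}
\newcommand{\I}{\mathcal I}
\newcommand{\Sig}{\mathcal S}
\newcommand{\Kinf}{\mathcal K_\infty}
\newcommand{\id}{\mathrm{id}}

\begin{document}

\title{Multi-objective Switched Model Predictive Control with Stability Guarantees and Competitive Bounds on Refused Requests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A supervisor that selects among several Model Predictive Controllers must sometimes refuse the controller its objective requests, since switching can destabilize the plant. We give supervisors whose interventions are bounded in terms of the number of changes that, in hindsight, make the request stabilizing from every initial state and time. We assume a known discrete-time model, a measured state, and one controller with an Input-to-State stability (ISS) Lyapunov function. The closed loop is then ISS for every request. For controllers with a common model, the supervisor can be tuned to accept every trajectory admitted by the switching conditions of Niep\"otter, Grimm and Cunis. If the Lyapunov function contracts at rate $\rho$ and grows at most additively with the disturbance, the number of refusals is at most $\lceil\ln C/\ln(\lambda/\rho)\rceil$ times the Hamming distance from the request to any switching signal with prescribed overshoot $C>1$ and rate $\lambda\in(\rho,1)$. Up to rounding, this factor is worst-case optimal among supervisors that retain the rate $\lambda$, even with randomization and a fixed preview. Without disturbances, a second supervisor enforces hard constraints and, under a local growth bound, obtains a similar estimate without knowing $C$.
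\end{abstract}

\section{Introduction}
Model Predictive Control (MPC) turns a cost function and a set of constraints into a stabilizing feedback. When several objectives matter, one can design an MPC for each and let a \emph{supervisor} choose among them. This is the parallel-Switched MPC (pSMPC) scheme of Niep\"otter, Grimm and Cunis \cite{ngc}. Their main theorems assert asymptotic stability, or Input-to-State stability (ISS), if each value function satisfies a decrease condition between consecutive activations of its MPC. The nominal theorem requires mutually invariant terminal sets. The robust theorem requires an open-loop stable plant and knowledge of the current disturbance.

A supervisor that never switches also meets these conditions. The strength of a switching theorem therefore lies in how rarely it forces the supervisor to refuse the MPC that its objective requests. The conditions of \cite{ngc} can force one refusal in every ten samples even when the requested signal is exponentially stabilizing, see Section~\ref{sec:example}. This work replaces them by a weaker condition and bounds the number of refusals needed to enforce it.

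\subsection{Literature Review}
The conditions in \cite{ngc} are of multiple Lyapunov function type \cite{branicky}. Earlier work on switching between MPCs uses a Lyapunov test \cite{magni}, an average dwell time \cite{mueller}, or a minimum dwell time \cite{trodden}. Other approaches change the controllers, through additional cost constraints \cite{bemporad,eichfelder}, a stability filter \cite{didier}, or a new realization \cite{hespanha}. In this work the controllers are left as designed.

Falling back to a certified controller is an established idea \cite{sha,wintz}, and our supervisors use it. Lu and Mo \cite{lumo} hold the fallback for a period after a threshold is crossed, and also let this period grow. They bound the probability of intervention for a stabilizing linear gain under Gaussian noise. Li et al.\ \cite{li} discard controllers that violate an ISS estimate. Gomes et al.\ \cite{gomes} measure the permissiveness of a switching rule for linear systems by its entropy.

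The closest quantitative result we know is in the recent work of Nakamura, Ito and Ishii \cite[proof of Thm.~8]{nakamura}. Their dwell-time filter makes at most a constant number of refusals \emph{per requested switch}. That bound grows linearly in time for a request that switches at a positive frequency, even if the request is stabilizing. We are not aware of a bound in terms of the distance to a stabilizing signal, or of a matching lower bound. Comparing an online rule with an offline one by charging each phase of the former to an action of the latter is the method of competitive analysis \cite{sleator}.

\subsection{Contribution}
We assume a known discrete-time model, a measured state, and a single controller with an (ISS-)Lyapunov function. The other controllers may be infinite in number and need not be stabilizing. The results are as follows.
\begin{enumerate}
\item Without disturbances, we obtain constraint satisfaction and asymptotic stability for every request, with no compatibility between terminal sets. Under a local linear growth bound, one fixed supervisor refuses each locally exponentially stabilizing request only finitely often (Theorem~\ref{thm:nominal}).
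\item With disturbances, we obtain ISS for every request. If the Lyapunov function contracts at rate $\rho$ and grows at most additively with the disturbance, there are at most $\lceil\ln C/\ln(\lambda/\rho)\rceil$ refusals per entry in which the request differs from a signal with overshoot $C$ and rate $\lambda$ (Theorem~\ref{thm:robust}). This is our main result.
\item Under a growth bound on the controllers, our switching condition can be tuned to admit any given uniformly ISS set of trajectories. For a common model, this includes all trajectories admitted by Theorems~1 and~2 of \cite{ngc} (Theorem~\ref{thm:complete}).
\item In the worst case over linear-quadratic MPC pools, no supervisor that retains the rate $\lambda$ achieves a factor below $\ln C/\ln(\lambda/\rho)$. This holds even with randomization, a fixed preview, and an arbitrarily large overshoot (Theorem~\ref{thm:lower}).
\end{enumerate}
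Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:main} states and proves the results, and Section~\ref{sec:example} works through an example.

\section{Preliminaries}\label{sec:prelim}
\textbf{Notation.} The symbol $\|\cdot\|$ denotes a fixed norm on the state space. Time intervals are sets of integers. We write $\|w\|_{[s,t)}=\max_{s\le j<t}\|w(j)\|$, which is zero if $s=t$. The classes $\mathcal K$, $\Kinf$ and $\mathcal{KL}$ have their usual meaning. For $g\in\Kinf$ and $m\in\mathbb Z$, $g^m$ is the $m$-th iterate of $g$.

\subsection{Control Structure}
We work at the sampling instants and consider the plant
\begin{equation}\label{eq:plant}
x(k+1)=f(x(k),u(k))+w(k),\qquad x(k)\in\mathbb R^n,\quad w(k)\in\mathcal W.
\end{equation}
Here $\mathcal W=\{0\}$ in the \emph{nominal case} and $\mathcal W=\mathbb R^n$ in the \emph{robust case}. The map $f$ is known and the state is measured. Thus $w(k)$ is unknown at time $k$, but can be computed from \eqref{eq:plant} at time $k+1$.

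The \emph{pool} consists of feedback laws $\kappa_i$, $i\in\I$. The law $\kappa_i$ is defined on a set $\D_i$ on which its optimal control problem (OCP) is feasible and $(x,\kappa_i(x))$ meets the hard constraints of the plant. We put $F_i(x)=f(x,\kappa_i(x))$.

At time $k$, the high-level objective produces a \emph{request} $r(k)\in\I$. We assume nothing about how it is produced. The supervisor executes some $\sigma(k)\in\I$, so that
\begin{equation}\label{eq:loop}
x(k+1)=F_{\sigma(k)}(x(k))+w(k).
\end{equation}
A \emph{refusal} is a time with $\sigma(k)\ne r(k)$, and $R_T$ is the number of refusals in $[0,T)$.

\subsection{Nominal and Robust Model Predictive Control}
The property of an MPC that we use is that its value function $\bar V_i$ satisfies
\begin{align}
\alpha_1(\|x\|)\le\bar V_i(x)&\le\alpha_2(\|x\|),\label{eq:lyap1}\\
\bar V_i(F_i(x)+w)-\bar V_i(x)&\le-\alpha_3(\|x\|)+\alpha_4(\|w\|),\label{eq:lyap2}
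\end{align}
with $F_i(x)+w\in\D_i$, for all $x\in\D_i$, $w\in\mathcal W$ and some $\alpha_1,\dots,\alpha_4\in\Kinf$. In the nominal case, this holds for an MPC with positive definite stage cost and standard terminal ingredients \cite[Lemma~1]{kz}. The robust MPC used in \cite{ngc} has the value function
\begin{equation}\label{eq:slack}
\bar V_i(x)=\min_{\bar x}\ \bar V_i^{\rm nom}(\bar x)+\eta V_\delta(x,\bar x),\qquad\eta>0,
\end{equation}
where $\bar V_i^{\rm nom}$ is the nominal value function. If $V_\delta$ is an incremental ISS-Lyapunov function of the open-loop plant, then \eqref{eq:lyap1} and \eqref{eq:lyap2} hold with $\D_i=\mathcal W=\mathbb R^n$ \cite[Thm.~1]{kz}.

We require this property of only one feedback. Borrowing a term from \cite{ngc}, we call it the \emph{restrictor}.

\begin{assumption}\label{asm:restrictor}
There are a set $\D$, equal to $\mathbb R^n$ in the robust case, and a selection $i_*:\D\to\I$ with $x\in\D_{i_*(x)}$, such that $F_*(x):=F_{i_*(x)}(x)$ maps $\D$ into itself. Moreover, some function $\bar V$ satisfies \eqref{eq:lyap1} and \eqref{eq:lyap2} on $\D$ with $F_*$ in place of $F_i$.
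\end{assumption}

This assumption is in force throughout. A single stabilizing MPC satisfies it. Given finitely many, one may also take $\bar V=\min_i\bar V_i$ and let $i_*(x)$ be a minimizing index. Then $\D$ is the union of their feasible sets.

\begin{definition}
A \emph{certificate with rate} $\rho\in(0,1)$ is a function $V$, bounded above and below on $\D$ by $\Kinf$ functions of $\|x\|$, together with $\chi,\psi\in\Kinf$ such that
\begin{align}
V(F_*(x)+w)&\le\rho V(x)+\chi(\|w\|),\label{eq:cert1}\\
V(x+w)&\le\psi(V(x))+\chi(\|w\|)\label{eq:cert2}
\end{align}
for all $x\in\D$ and $w\in\mathcal W$. It is \emph{additive} if $\psi=\id$. We set $V=\infty$ outside $\D$, and $V(F_i(x))=\infty$ if $x\notin\D_i$.
\end{definition}

Lemma~\ref{lem:scale} below shows that a certificate always exists. In the nominal case it can be taken additive, since $w=0$.

\begin{remark}\label{rem:quadratic}
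Suppose that the costs are quadratic and, in the robust case, that $V_\delta$ is a quadratic form in $x-\bar x$ with quadratic dissipation bounds. Then $\bar V_i(F_i(x))\le\rho^2\bar V_i(x)$ for some $\rho<1$ \cite[proof of Thm.~2]{kz}. The square root of \eqref{eq:slack} is a minimum of functions with a common Lipschitz constant, and hence is globally Lipschitz. In both cases $V=\bar V^{1/2}$ is therefore an additive certificate.
\end{remark}

\subsection{Switched Systems Stability}
A set of trajectories of \eqref{eq:loop} is called \emph{uniformly ISS} if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ such that each of them satisfies
\begin{equation}\label{eq:uiss}
\|x(t)\|\le\max\bigl\{\beta(\|x(s)\|,t-s),\ \gamma(\|w\|_{[s,t)})\bigr\}\qquad\text{for all }s\le t.
\end{equation}
We need the following standard reformulation of a dissipation inequality, cf.\ \cite{jiang}.

\begin{lemma}\label{lem:max}
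For $\alpha,\gamma\in\Kinf$ there are $g,\chi_0\in\Kinf$, with $g(y)<y$ for $y>0$, such that $y-\alpha(y)+\gamma(\omega)\le\max\{g(y),\chi_0(\omega)\}$ for all $y,\omega\ge0$.
\end{lemma}
\begin{proof}
Take $g(y)=\frac12y+\frac12\max_{0\le z\le y}(z-\frac12\alpha(z))$ and $\chi_0=\alpha^{-1}\circ(2\gamma)+\gamma$. If $2\gamma(\omega)\le\alpha(y)$, the left side is at most $y-\frac12\alpha(y)\le g(y)$. Otherwise $y<\alpha^{-1}(2\gamma(\omega))$, and the left side is at most $\chi_0(\omega)$.
\end{proof}

Controller $i$ is \emph{activated} at time $k$ if $\sigma(k)=i$ and either $k=0$ or $\sigma(k-1)\ne i$. Written for the common model \eqref{eq:plant}, the switching condition of \cite[Thm.~2]{ngc} is
\begin{equation}\label{eq:mlf}
\bar V_i(x(k'))-\bar V_i(x(k))\le-W_i(\|x(k)\|)+\gamma_i(\|w(k')\|)
\end{equation}
for consecutive activations $k<k'$ of $i$, where $W_i,\gamma_i\in\Kinf$. With $w=0$ this is the condition of \cite[Thm.~1]{ngc}, since a continuous positive definite function on a compact set has a $\Kinf$ lower bound. To compare \eqref{eq:mlf} with our condition, we need an estimate that holds at all times and from all initial times.

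\begin{lemma}\label{lem:mlf}
Let the pool consist of $M<\infty$ controllers that satisfy \eqref{eq:lyap1} and \eqref{eq:lyap2}. Then the set of trajectories satisfying \eqref{eq:mlf} is uniformly ISS.
\end{lemma}
\begin{proof}
Fix $s<t$ and put $\bar w=\|w\|_{[s,t)}$. By Lemma~\ref{lem:max}, there are common $g,\chi_0$ such that $\bar V_i$ passes from a value $y$ to at most $\max\{g(y),\chi_0(\bar w)\}$ in two situations: during one step of controller $i$ in $[s,t)$, and between two consecutive activations of $i$ in $(s,t)$. Let $\vartheta=\alpha_1^{-1}\circ\alpha_2$, where we may assume $\vartheta\ge\id$, and let $\omega=\alpha_1^{-1}(\chi_0(\bar w))$.

Call a time \emph{free} if it is $s$ or the first activation of some controller in $(s,t)$. There are at most $M+1$ free times. For $k\in[s,t)$ and $i=\sigma(k)$, chaining the two situations gives a free time $k'\le k$ with $\bar V_i(x(k+1))\le\max\{\bar V_i(x(k')),\chi_0(\bar w)\}$. Hence $\|x(k+1)\|\le\max\{\vartheta(\|x(k')\|),\omega\}$. Induction over the free times yields
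\begin{equation}\label{eq:B}
\|x(k)\|\le B:=\vartheta^{M+1}\bigl(\max\{\|x(s)\|,\omega\}\bigr),\qquad k\in[s,t].
\end{equation}

Let $m\ge0$ be the largest integer with $m(Mm+2)\le t-s$. Either one controller acts for $m$ consecutive steps in $[s,t)$, or there are more than $Mm$ activations in $(s,t)$, so that one controller is activated $m+1$ times. In both cases $\bar V_i(x(k))\le\max\{g^m(\alpha_2(B)),\chi_0(\bar w)\}$ for some $i$ and some $k\in[s,t]$. Applying \eqref{eq:B} on $[k,t]$ gives
\[
\|x(t)\|\le\vartheta^{M+1}\bigl(\max\{\alpha_1^{-1}(g^m(\alpha_2(B))),\omega\}\bigr).
\]
Now $m\to\infty$ as $t-s\to\infty$, and $g^m\le\id$ tends to zero pointwise. Splitting the maximum in $B$ gives \eqref{eq:uiss}.
\end{proof}

\section{Main Results}\label{sec:main}
We first define the signals with which a request is compared. Fix a certificate with rate $\rho$. For $\lambda\in(\rho,1)$ and a trajectory, let
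\begin{equation}\label{eq:E}
E(s,t)=\lambda^{t-s}V(x(s))+\sum_{j=s}^{t-1}\lambda^{t-1-j}\chi(\|w(j)\|).
\end{equation}

\begin{definition}\label{def:class}
Let $\Gamma\in\Kinf$ with $\Gamma\ge\id$. A switching signal belongs to $\Sig(\Gamma,\lambda)$ if, for every initial time $s$, every $x(s)\in\D$ and all disturbances in $\mathcal W$, its trajectory exists and satisfies $V(x(t))\le\Gamma(E(s,t))$ for all $t\ge s$. For $\Gamma=C\,\id$ we write $\Sig(C,\lambda)$ and speak of \emph{overshoot} $C$ and \emph{rate} $\lambda$. In the nominal case, $\Sig_{\bar v}(C,\lambda)$ is the larger class for which this is required only when $V(x(s))\le\bar v$.
\end{definition}

\begin{definition}
The \emph{defect} $\Delta_T(\Sig)$ of a request with respect to a class $\Sig$ is the least size of a set $Z\subseteq[0,T)$ such that, on each interval contained in $[0,T)\setminus Z$, the request agrees with some member of $\Sig$.
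\end{definition}

The defect is at most the Hamming distance to any member of the class:
\begin{equation}\label{eq:hamming}
\Delta_T(\Sig)\le\#\{k<T:r(k)\ne\sigma'(k)\}\qquad\text{for all }\sigma'\in\Sig.
\end{equation}
If $\Sig$ contains the constant signals, the defect is also at most the number of requested switches. Our supervisors never compute the defect or test membership in a class. They execute requests until a test fails, and then apply the restrictor for a period that we call a \emph{lockout}.

\subsection{Nominal: Growing Lockouts}
Let $w=0$. Choose $C_0\ge1$ and numbers $\lambda_k\in[\rho,1)$ with $\prod_k\lambda_k=0$. Define the threshold
\[
b(0)=C_0V(x(0)),\qquad b(k+1)=\lambda_kb(k).
\]
When no lockout is in progress, the \emph{nominal supervisor} executes the request if
\begin{equation}\label{eq:nomtest}
V\bigl(F_{r(k)}(x(k))\bigr)\le b(k+1).
\end{equation}
Otherwise a lockout begins at time $k$. The $j$-th lockout lasts exactly $j$ samples.

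\begin{theorem}\label{thm:nominal}
In the nominal case, let $x(0)\in\D$ and let the request be arbitrary.
\begin{enumerate}
\item[(i)] The executed controller is always feasible and $V(x(k))\le b(k)$ for all $k$. Hence the hard constraints hold, and the origin is asymptotically stable on $\D$, uniformly in the request.
\item[(ii)] Let $\lambda\in(\rho,1)$, $C\ge1$, $L\ge\lambda$ and $\bar v>0$. Suppose that
\begin{equation}\label{eq:growth}
V(F_i(x))\le LV(x)\qquad\text{for all }i\in\I\text{ whenever }V(x)\le\bar v.
\end{equation}
Suppose also that $k_0$ satisfies $b(k_0)\le\bar v$ and $\lambda_k\ge\lambda$ for all $k\ge k_0$. Then, for all $T$ and with $\Delta=\Delta_T(\Sig_{\bar v}(C,\lambda))$,
\begin{equation}\label{eq:nombound}
R_T\le\theta\Delta+a\sqrt{2\theta\Delta}+a^2,
\end{equation}
where
\[
\theta=\frac{\ln(CL/\lambda)}{\ln(\lambda/\rho)},\qquad
a=1+\max\Bigl\{k_0,\Bigl\lceil\frac{\ln C}{\ln(\lambda/\rho)}\Bigr\rceil\Bigr\}.
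\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) An accepted step preserves $V(x(k))\le b(k)$ by \eqref{eq:nomtest}. A restrictor step preserves it because $\rho\le\lambda_k$. A request that passes \eqref{eq:nomtest} is feasible, and the restrictor is feasible on $\D$. Stability follows from $b(k)=C_0V(x(0))\prod_{j<k}\lambda_j$ and the $\Kinf$ bounds on $V$.

(ii) Let $Z$ attain the defect, and let $J$ lockouts begin before $T$. Fix $j$ with $a\le j<J$. Let the $j$-th lockout occupy $[s-j,s)$, and let the next one begin at $t\ge s$. Since $s-j\ge j-1\ge k_0$,
\begin{equation}\label{eq:margin}
V(x(s))\le\rho^jb(s-j)\le(\rho/\lambda)^jb(s).
\end{equation}
Put $m_j=\#(Z\cap[s,t])$. The sequence $x(s),\dots,x(t),F_{r(t)}(x(t))$ is driven by the request. It consists of $m_j$ steps at times in $Z$ and at most $m_j+1$ stretches that follow members of $\Sig_{\bar v}(C,\lambda)$. By (i), each of these starts in $\{V\le\bar v\}$. Using \eqref{eq:growth}, \eqref{eq:margin} and $\lambda^{t+1-s}b(s)\le b(t+1)$, we get
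\begin{align*}
V\bigl(F_{r(t)}(x(t))\bigr)&\le C^{m_j+1}(L/\lambda)^{m_j}\lambda^{t+1-s}V(x(s))\\
&\le C\,(CL/\lambda)^{m_j}(\rho/\lambda)^j\,b(t+1).
\end{align*}
The test fails at $t$, so the factor multiplying $b(t+1)$ exceeds one. Taking logarithms gives $j-a+1\le\theta m_j$.

The intervals $[s,t]$ for different $j$ are disjoint. With $p=\max\{J-a,0\}$, summation over $j$ gives $p(p+1)/2\le\theta\Delta$, and so $p\le\sqrt{2\theta\Delta}$. Refusals occur only during lockouts, and $J\le p+a$. Therefore
\[
R_T\le\tfrac12J(J+1)\le\tfrac12p(p+1)+ap+a^2,
\]
which proves \eqref{eq:nombound}.
\end{proof}

\begin{remark}
The supervisor does not use $C$, $L$ or $\bar v$. The choice $\lambda_k=\lambda$ makes $V$ decay exponentially. With $\lambda_k=\max\{\rho,(k+1)/(k+2)\}$, a suitable $k_0$ exists for every $\lambda<1$. Under \eqref{eq:growth}, this one supervisor refuses every request in any class $\Sig_{\bar v}(C,\lambda)$ only finitely often. For finitely many standard MPCs with quadratic costs, $V=(\min_i\bar V_i)^{1/2}$ satisfies \eqref{eq:growth}. Indeed, near the origin all OCPs are feasible, the value functions are comparable to $\|x\|^2$, and $V(F_i(x))^2\le\bar V_i(x)$.
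\end{remark}

\subsection{Robust: Lockouts Ended by an Envelope}
Under persistent disturbances, a longer lockout no longer produces a larger margin. We instead end a lockout when the state has returned below a level that reflects the recent disturbances. Choose $\lambda\in(\rho,1)$ and $\Gamma\in\Kinf$ with $\Gamma\ge\id$, and define the \emph{envelope}
\begin{equation}\label{eq:env}
e(0)=V(x(0)),\qquad e(k+1)=\lambda e(k)+\chi(\|w(k)\|).
\end{equation}
This is a norm estimator of the kind introduced in \cite{sontag}. Its value $e(k)=E(0,k)$ is available at time $k$.

The \emph{robust supervisor} is \emph{open} at time $0$. Whenever it is open at time $k$, it tests
\begin{equation}\label{eq:test}
V\bigl(F_{r(k)}(x(k))\bigr)\le\Gamma(\lambda e(k)).
\end{equation}
If \eqref{eq:test} holds, it executes the request and is open at $k+1$. Otherwise a lockout begins at $k$. The supervisor is then next open at the first $k'>k$ with $V(x(k'))\le e(k')$.

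\begin{theorem}\label{thm:robust}
In the nominal or the robust case, let $x(0)\in\D$, and let the request and the disturbances in $\mathcal W$ be arbitrary.
\begin{enumerate}
\item[(i)] The executed controller is always feasible and every lockout ends. There are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$, depending only on the certificate, $\lambda$ and $\Gamma$, such that
\[
\|x(k)\|\le\beta(\|x(0)\|,k)+\gamma(\|w\|_{[0,k)})\qquad\text{for all }k.
\]
\item[(ii)] At most $\Delta_T(\Sig(\Gamma,\lambda))$ lockouts begin in $[0,T)$.
\item[(iii)] If the certificate is additive and $\Gamma=C\,\id$ with $C>1$, then $V(x(k))\le CE(0,k)$ for all $k$. Every lockout lasts at most $\tau$ samples, and
\begin{equation}\label{eq:main}
R_T\le\tau\,\Delta_T(\Sig(C,\lambda))\quad\text{for all }T,\qquad\text{where }\tau=\Bigl\lceil\frac{\ln C}{\ln(\lambda/\rho)}\Bigr\rceil.
\end{equation}
\end{enumerate}
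\end{theorem}

\begin{proof}
(i) Put $\tilde\Gamma=\psi\circ\Gamma+\id$. At every open time $t$ we have
\begin{equation}\label{eq:open}
V(x(t))\le\tilde\Gamma(e(t)).
\end{equation}
At time $0$ and at the end of a lockout, this follows from $V(x(t))\le e(t)$. After an accepted step, \eqref{eq:cert2} and \eqref{eq:test} give
\begin{equation}\label{eq:accept}
V(x(t))\le\psi\bigl(\Gamma(\lambda e(t-1))\bigr)+\chi(\|w(t-1)\|),
\end{equation}
which implies \eqref{eq:open} by \eqref{eq:env}. Together with \eqref{eq:cert1}, this keeps $V$ finite, so the executed controller is feasible.

Suppose that a lockout begins at $t$. By \eqref{eq:open} there is a finite $q\ge1$ with $V(x(t))\le qe(t)$, also when $e(t)=0$. Up to and including the next open time,
\begin{equation}\label{eq:lock}
V(x(t+j))\le q_j\,e(t+j),\qquad q_j:=\max\{q(\rho/\lambda)^j,1\}.
\end{equation}
This follows by induction from \eqref{eq:cert1} and \eqref{eq:env}, because $\rho q_j\le\lambda q_{j+1}$ and $1\le q_{j+1}$. The lockout thus ends no later than the first $j\ge1$ with $q_j=1$.

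For an arbitrary $k$, let $t\le k$ be the last open time. The restrictor acts on $[t,k)$, so \eqref{eq:cert1} and \eqref{eq:open} give
\[
V(x(k))\le\rho^{k-t}\tilde\Gamma(e(t))+e(k).
\]
Let $v_0=V(x(0))$ and $\omega=\chi(\|w\|_{[0,k)})/(1-\lambda)$. Then $e(j)\le\lambda^jv_0+\omega$ for $j\le k$. Distinguishing $t\le k/2$ from $t>k/2$, we obtain
\[
V(x(k))\le\rho^{k/2}\tilde\Gamma(2v_0)+\tilde\Gamma(2\lambda^{k/2}v_0)+\lambda^kv_0+\tilde\Gamma(2\omega)+\omega.
\]
The $\Kinf$ bounds on $V$ turn this into the ISS estimate.

(ii) Let $Z$ attain the defect. For a lockout beginning at $t<T$, let $s\le t$ be the open time at which the preceding lockout ended, or $s=0$ if there is none. Then $V(x(s))\le e(s)$, and the request was executed on $[s,t)$.

Suppose that $[s,t]$ does not meet $Z$. Then the request agrees on $[s,t]$ with a member of $\Sig(\Gamma,\lambda)$. Apply Definition~\ref{def:class} from $x(s)$, with the actual disturbances on $[s,t)$ and with zero disturbance at time $t$. This gives
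\[
V\bigl(F_{r(t)}(x(t))\bigr)\le\Gamma(\lambda E(s,t))\le\Gamma(\lambda e(t)),
\]
where $E(s,t)\le e(t)$ because $V(x(s))\le e(s)$. But \eqref{eq:test} fails at $t$, a contradiction. Hence each interval $[s,t]$ meets $Z$. These intervals are disjoint, since every lockout lasts at least one sample.

(iii) The right side of \eqref{eq:accept} is now at most $Ce(t)$. Thus $V\le Ce$ at all open times, and \eqref{eq:lock} holds with $q=C$. It follows that $V\le Ce$ at all times and that each lockout lasts at most $\tau$ samples. Part (ii) then gives \eqref{eq:main}.
\end{proof}

In part (iii), the estimate achieved from time $0$ has the same constants $C$ and $\lambda$ as the comparison class. We next show that the form of \eqref{eq:test} loses no generality. That rescaling turns asymptotic estimates into exponential ones, and that ISS implies a fading-memory estimate, are known ideas \cite{gsw,gruene}. We need one rescaling that serves both the restrictor and a given set of switched trajectories.

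\begin{lemma}\label{lem:scale}
Let $0<\rho<\lambda<1$, $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$. There are a certificate with rate $\rho$ and a function $\Gamma\in\Kinf$, $\Gamma\ge\id$, such that every trajectory in $\D$ satisfying \eqref{eq:uiss} also satisfies $V(x(t))\le\Gamma(E(s,t))$ for all $s\le t$.
\end{lemma}
\begin{proof}
Put $y(k)=\bar V(x(k))$, $\beta'(y,k)=\alpha_2(\beta(\alpha_1^{-1}(y),k))$ and $\gamma'=\alpha_2\circ\gamma$. Then \eqref{eq:uiss} implies
\begin{equation}\label{eq:yiss}
y(t)\le\max\{\beta'(y(s),t-s),\gamma'(\|w\|_{[s,t)})\}.
\end{equation}
Let $\zeta(y)=2y+\beta'(y,0)$ and $c_l=\zeta^l(1)$ for $l\in\mathbb Z$. These levels increase from $0$ to $\infty$. Choose integers $n_l\ge1$ with $\beta'(c_{l+1},n_l)\le c_l$.

Take $g$ and $\chi_0$ from Lemma~\ref{lem:max}, applied to $\alpha_3\circ\alpha_2^{-1}$ and $\alpha_4$. Let $\varphi_0$ be the increasing affine map from $[g(1),1]$ onto $[\rho,1]$. The intervals $[g^{m+1}(1),g^m(1)]$, $m\in\mathbb Z$, cover $(0,\infty)$, so the rule $\varphi_0\circ g=\rho\varphi_0$ extends $\varphi_0$ to a $\Kinf$ function. Let $h$ be positive, continuous and nondecreasing on $(0,\infty)$, with $h(c_{l-1})=\lambda^{-n_l}h(c_{l-2})$ for all $l$. The product $\varphi=\varphi_0h$, with $\varphi(0)=0$, is in $\Kinf$ and satisfies
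\begin{equation}\label{eq:phi}
\varphi\circ g\le\rho\varphi,\qquad\varphi(c_{l-1})\ge\lambda^{-n_l}\varphi(c_{l-2}).
\end{equation}
Define $V=\varphi\circ\bar V$, $\Gamma=\varphi\circ\zeta^3\circ\varphi^{-1}$, and
\[
\chi(z)=\varphi\bigl(\max\{\chi_0(z),\gamma'(z),\alpha_2(2z)\}\bigr),\qquad
\psi(z)=\varphi\bigl(\alpha_2(2\alpha_1^{-1}(\varphi^{-1}(z)))\bigr).
\]
Inequality \eqref{eq:cert1} follows from Lemma~\ref{lem:max} and \eqref{eq:phi}. Inequality \eqref{eq:cert2} follows from $\|x+w\|\le2\max\{\|x\|,\|w\|\}$.

Fix $s\le t$ and write $E=E(s,t)$. If $E=0$, then \eqref{eq:yiss} gives $y(t)=0$. Otherwise choose $m$ with $\varphi(c_{m-3})<E\le\varphi(c_{m-2})$. Define times backwards by $t_m=t$ and $t_{l+1}=t_l-n_l$. Let $p\ge m$ be the first index with $t_{p+1}\le s$, so that $s\le t_p$. By \eqref{eq:phi},
\[
\lambda^{-(t-t_{l+1})}E\le\varphi(c_{l-1})\qquad\text{for all }l\ge m.
\]
Each term in \eqref{eq:E} is at most $E$. Consequently $y(s)\le c_{p-1}$, and $\gamma'(\|w(j)\|)\le c_{l-1}$ whenever $l\ge m$ and $\max\{s,t_{l+1}\}\le j<t$.

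On $[s,t_p]$, inequality \eqref{eq:yiss} gives $y(t_p)\le\max\{\beta'(c_{p-1},0),c_{p-1}\}\le c_p$. If $m\le l<p$ and $y(t_{l+1})\le c_{l+1}$, it gives $y(t_l)\le\max\{\beta'(c_{l+1},n_l),c_{l-1}\}\le c_l$. By induction, $y(t)\le c_m=\zeta^3(c_{m-3})\le\zeta^3(\varphi^{-1}(E))$, which is the claim.
\end{proof}

\begin{theorem}\label{thm:complete}
Let $0<\rho<\lambda<1$.
\begin{enumerate}
\item[(i)] Let $\Sig_0$ be a set of signals whose trajectories, for all initial times, all initial states in $\D$ and all disturbances, exist, stay in $\D$, and form a uniformly ISS set. The certificate and $\Gamma$ can be chosen so that $\Sig_0\subseteq\Sig(\Gamma,\lambda)$.
\item[(ii)] Let $\mathcal T$ be a uniformly ISS set of trajectories in $\D$ starting at time $0$. In the robust case, assume $\|F_i(x)\|\le\alpha(\|x\|)$ on $\D_i$ for all $i$ and one $\alpha\in\Kinf$. The certificate and $\Gamma$ can be chosen so that the robust supervisor reproduces each trajectory in $\mathcal T$, without refusals, when its switching signal is requested.
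\item[(iii)] For a pool as in Lemma~\ref{lem:mlf} and $\D=\bigcup_i\D_i$, part (ii) applies to the set of all trajectories satisfying \eqref{eq:mlf}.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) is Lemma~\ref{lem:scale}. For (ii), the lemma gives $V(x(k))\le\Gamma(e(k))$ along $\mathcal T$. In the nominal case, this inequality at $k+1$ is exactly \eqref{eq:test}. In the robust case, the growth bound gives $V(F_i(x))\le\hat\alpha(V(x))$ for some $\hat\alpha\in\Kinf$. Then \eqref{eq:test} holds at every step once $\Gamma(z)$ is replaced by $\max\{\Gamma(z),\hat\alpha(\Gamma(z/\lambda))\}$. For (iii), use Lemma~\ref{lem:mlf} and the bound $\|F_i(x)\|\le\alpha_1^{-1}(\alpha_2(\|x\|))$, which follows from \eqref{eq:lyap1} and \eqref{eq:lyap2}.
\end{proof}

\subsection{Optimality: A Matching Lower Bound}
The lower bound uses MPCs with positive definite quadratic costs for the open-loop stable plant
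\begin{equation}\label{eq:shift}
x=(z,v),\qquad f(x,u)=(v,u).
\end{equation}

\begin{lemma}\label{lem:realize}
Let $A$ be a Schur matrix. There are positive definite quadratic forms $\ell$ and $V_f$ such that the unconstrained MPC for \eqref{eq:shift} with stage cost $\ell(z,v)+u^\top u$, terminal cost $V_f$ and any horizon has feedback $u=Av$ and value function $V_f$.
\end{lemma}
\begin{proof}
Let $\Pi\succ0$ solve $\Pi-A^\top\Pi A=I+A^\top A$, and set
\[
\ell(z,v)=z^\top\Pi z-v^\top(\Pi+I)v+\eta\|v-Az\|_2^2,\qquad V_f(z,v)=\ell(z,v)+v^\top\Pi v.
\]
On the subspace $v=Az$ we have $\ell=\|z\|_2^2$. By Finsler's lemma, $\ell$ and hence $V_f$ are positive definite for large $\eta$. Substitution gives
\[
\ell(z,v)+u^\top u+V_f(v,u)=V_f(z,v)+\eta\|u-Av\|_2^2,
\]
and dynamic programming proves the claim.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $C>1$, $d>0$, $\varepsilon>0$, and let $H\ge0$ be an integer. There are $\delta>0$ and an integer $P$ with the following property. For all $0<\rho<\lambda<1$ with $\ln(\lambda/\rho)=d$, there exist a plant \eqref{eq:shift}, a finite pool of stabilizing unconstrained linear-quadratic MPCs, a norm that is an additive certificate with rate $\rho$, and an initial state of norm one, such that the following holds.

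Consider any supervisor, possibly randomized, that chooses $\sigma(k)$ from the pool knowing $r(0),\dots,r(k+H)$. Suppose that, for $w=0$ and some constant $C'$, it ensures $\|x(k)\|\le C'(\lambda\exp\delta)^k$ for all $k$ and all requests. Then for every $m\ge1$ there is a fixed request that differs from a member of $\Sig(C,\lambda)$ at no more than $m$ times in $[0,mP)$, and for which
\begin{equation}\label{eq:lower}
\mathbb E\,R_{mP}\ge\Bigl(\frac{\ln C}{d}-\varepsilon\Bigr)m-\frac{\ln C'}{d}.
\end{equation}
In particular, if $\lambda\ge\exp(-\delta)$, this applies to every supervisor with preview $H$ that keeps the state bounded uniformly in the request.
\end{theorem}

\begin{proof}
Choose an integer $G\ge1$ such that $\mu=(\ln C)/G$ satisfies $\mu\le d$ and $\ln C/(d+\mu)\ge(\ln C)/d-\varepsilon/3$. Choose an integer $K\ge3G/\varepsilon$. Put $P=H+G+1$ and $\delta=\varepsilon d/(3P)$.

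\emph{The pool.} Let $v$ range over the space with basis $\mathbf e_{p,c}$, where $p\in\mathbb Z/P\mathbb Z$ is a \emph{position} and $c\in\{1,\dots,K\}$ is a \emph{channel}. The restrictor matrix is given by $A_*\mathbf e_{p,c}=\rho\,\mathbf e_{p+1,c}$. The remaining matrices agree with $A_*$ except as follows:
\begin{itemize}
\item $\mathrm{merge}(j)$, for $1\le j\le K$, sends $\mathbf e_{0,c}$ to $\rho\,\mathbf e_{1,j}$ for every $c$;
\item $\mathrm{hold}(p)$, for $0\le p\le H$, sends $\mathbf e_{p,c}$ to $\lambda\,\mathbf e_{p+1,c}$ for every $c$;
\item $\mathrm{grow}(p,j)$, for $H<p<P$ and $1\le j\le K$, sends $\mathbf e_{p,c}$ to $\lambda\exp(\mu)\,\mathbf e_{p+1,c}$ for every $c\ne j$.
\end{itemize}
Each matrix advances the position by one and multiplies a basis vector by a \emph{weight} in $[\rho,\lambda\exp\mu]$. It has weights above $\rho$ at no more than one position. Hence $\|A^P\|_1\le\lambda\exp(\mu)\rho^{P-1}\le\lambda^P<1$ for each of these matrices $A$. Lemma~\ref{lem:realize} realizes them as stabilizing MPCs with closed loops $(z,v)\mapsto(v,Av)$.

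Take $V(x)=\|x\|=\max\{\rho\|z\|_1,\|v\|_1\}$. Then $\|F_*(x)\|=\rho\|v\|_1\le\rho\|x\|$, so $V$ is an additive certificate with $\chi=\id$. Let $x(0)=(0,\mathbf e_{0,1})$.

\emph{The request.} Let $j_0,j_1,\dots$ be independent and uniform on $\{1,\dots,K\}$. In cycle $l$, set
\[
r(lP+p)=\begin{cases}\mathrm{hold}(p),&0\le p\le H,\\ \mathrm{grow}(p,j_l),&H<p<P.\end{cases}
\]

\emph{One change per cycle suffices in hindsight.} Let $\sigma'(lP)=\mathrm{merge}(j_l)$, and let $\sigma'=r$ at all other times. Follow a basis vector under $\sigma'$ from a time $s$. If its position differs from $s$ modulo $P$, all its weights equal $\rho$. Otherwise, before the first multiple of $P$ that is at least $s$, it receives the weight $\lambda\exp\mu$ at most $G$ times, and weights at most $\lambda$ at the other steps. In each later cycle $l$ it is moved to channel $j_l$, where no weight exceeds $\lambda$.

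The transition matrices of $v$ therefore satisfy $\|\Phi(t,s)\|_1\le C\lambda^{t-s}$. For $w=0$ and $t>s$ we have $x(t)=(\Phi(t-1,s)v(s),\Phi(t,s)v(s))$. Since $\rho<\lambda$, this gives $\|x(t)\|\le C\lambda^{t-s}\|x(s)\|$. By superposition, $\sigma'\in\Sig(C,\lambda)$.

\emph{The supervisor needs many refusals.} Under any switching, $v(k)$ is a positive multiple of a basis vector at position $k$ modulo $P$. Let $c_l$ be its channel at time $lP+1$. No matrix changes this channel before the next cycle. The value $j_l$ first appears in $r(lP+H+1)$, which the supervisor has not seen at time $lP$. Thus $c_l$ is independent of $j_l$, and $c_l=j_l$ has probability $1/K$.

Let $\lambda\exp(g_k)$ be the weight that the requested matrix would apply to $v(k)$. Then $g_k=0$ at hold requests. At the $G$ grow requests of cycle $l$, $g_k$ equals $\mu$ if $c_l\ne j_l$ and $-d$ otherwise. Hence
\[
\mathbb E\sum_{k<mP}g_k=m\bigl(\ln C-G(d+\mu)/K\bigr).
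\]
At a refusal the applied weight is at least $\rho=\lambda\exp(-d)$, and $-d\ge g_k-(d+\mu)$. It follows that
\[
\ln C'+mP\delta\ \ge\ \ln\frac{\|v(mP)\|_1}{\lambda^{mP}}\ \ge\ \sum_{k<mP}g_k-(d+\mu)R_{mP}.
\]
Taking expectations gives
\[
\mathbb E\,R_{mP}\ge m\Bigl(\frac{\ln C}{d+\mu}-\frac GK-\frac{P\delta}{d+\mu}\Bigr)-\frac{\ln C'}{d+\mu}.
\]
By the choice of $G$, $K$ and $\delta$, and since $C'\ge1$, this implies \eqref{eq:lower} on average over the requests. Some fixed choice of $j_0,\dots,j_{m-1}$ therefore satisfies \eqref{eq:lower}.
\end{proof}

\subsection{Discussion}
Theorem~\ref{thm:robust} shows that \eqref{eq:test} is sufficient for ISS. Under the growth bound of Theorem~\ref{thm:complete}, it is also necessary for uniform ISS, up to the choice of the certificate and $\Gamma$. The two results thus contain the stability theorems of \cite{ngc} for a common discrete-time model. They need neither the current disturbance nor the mutually invariant terminal sets whose computation \cite{ngc} leaves open. Open-loop stability enters only if the chosen restrictor requires it, as \eqref{eq:slack} does.

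By \eqref{eq:hamming} and Theorem~\ref{thm:lower}, the factor $\tau$ in \eqref{eq:main} exceeds the best worst-case factor by less than one. It is exactly optimal when $\ln C/\ln(\lambda/\rho)$ is an integer. The pools of Theorem~\ref{thm:lower} satisfy \eqref{eq:growth} with $L=\lambda\exp\mu$, so the leading factor $\theta$ of Theorem~\ref{thm:nominal} approaches the lower bound there as well. These pools grow in size and dimension as $\varepsilon\to0$, and a particular pool may admit a smaller factor.

Definition~\ref{def:class} asks a comparison signal to be stabilizing from every initial state and time. This cannot be weakened to stability of the one realized trajectory. In the proof of Theorem~\ref{thm:lower}, a clairvoyant supervisor concerned only with the given $x(0)$ can insert $\mathrm{merge}(j_l)$ in the first of every $\lfloor d/\mu\rfloor+1$ cycles. That cycle multiplies $\|x(k)\|/\lambda^k$ by at most $\exp(-dG)$, and each other cycle multiplies it by at most $\exp(\mu G)$. The ratio never exceeds one, at a cost of at most $1+m\mu/d$ refusals in $m$ cycles. Letting $\mu\to0$ shows that no factor depending only on $C$, $\lambda$ and $\rho$ is possible against such a comparison.

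Our guarantees hold at the sampling instants. They count refusals and do not bound the value of the high-level objective. They ensure feasibility of the executed controller, and an infeasible request is refused. If all OCPs must remain feasible at once, the composed OCPs of \cite{ngc} can serve as the pool, under the assumptions made there.

\section{Numerical Example}\label{sec:example}
We compare \eqref{eq:test} with \eqref{eq:mlf} on a system for which all quantities can be calculated in closed form.

\subsection{Setup}
Consider \eqref{eq:shift} with $z,v\in\mathbb R^2$ and the three MPCs that Lemma~\ref{lem:realize} provides for
\[
A_0=\tfrac12I,\qquad
A_1=\begin{bmatrix}0&1/2\\5/4&0\end{bmatrix},\qquad
A_2=\begin{bmatrix}0&5/4\\1/2&0\end{bmatrix}.
\]
Each is stabilizing, since $A_1^2=A_2^2=\frac58I$. Alternating between $1$ and $2$ is unstable, since $A_2A_1=\operatorname{diag}(25/16,1/4)$. Controller $0$ is the restrictor, with $V(x)=\|x\|=\max\{\frac12\|z\|_1,\|v\|_1\}$, $\rho=1/2$ and $\chi=\id$. We choose $\lambda=4/5$ and $C=10$, which gives $\tau=5$. Unless stated otherwise, $w=0$ and $x(0)=(0,\mathbf e_1)$. Then $v(k)$ lies on a coordinate axis under any switching.

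\subsection{Supervisor Objective}
We consider two requests. The \emph{periodic} request repeats the word $(1,2,1,2,1)$ and represents a schedule that shares time between two objectives. The \emph{greedy} request picks the $i\in\{1,2\}$ that maximizes $\|A_iv(k)\|_1$. It represents an objective in direct conflict with stability.

\subsection{Results}
Under the periodic request, each axis receives five weights $5/4$ and five weights $1/2$ in turn. Divided by $\lambda$, these are $25/16$ and $5/8$, whose product is below one. The overshoot is therefore $(25/16)^5<10$, and the request belongs to $\Sig(10,4/5)$. By Theorem~\ref{thm:robust} it is never refused, whatever the initial state and the disturbances.

Condition \eqref{eq:mlf} forces a refusal in every block $[10l,10l+10)$, for any choice of $W_i$ and $\gamma_i$. If a block had no refusal, one of its two words would start at a time $k$ with $v(k)$ on the first axis. Controller $2$ would be activated at $k+1$ and $k+3$, with $x(k+3)=\frac{25}{16}x(k+1)$. Its quadratic value function would increase, contrary to \eqref{eq:mlf}.

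A condition on the long-run switching frequency alone cannot both ensure stability and admit this request. The request switches at frequency $4/5$. So does the signal with period $(1,2,1,2,1,2,1,2,2,2)$, which multiplies $\mathbf e_1$ by $(5/4)^8\cdot5/8>3$ in each period.

Under the greedy request, each accepted step multiplies $\|x(k)\|/\lambda^k$ by $25/16$, and each refusal multiplies it by $5/8$. Any supervisor that keeps this ratio bounded therefore has
\[
\liminf_{T\to\infty}\frac{R_T}{T}\ge\frac{\ln(25/16)}{\ln(5/2)}\approx0.487.
\]
The robust supervisor keeps the ratio in $[5/8,10]$, so it attains this value.

\section{Conclusion}
We have given supervisors for parallel-Switched MPC that ensure feasibility and stability for every request, using a known model, state measurements and one certified controller. For a common model, the robust supervisor can be tuned to admit everything that the conditions of \cite{ngc} admit. With an additive certificate, its refusals are bounded by a multiple of the distance from the request to a signal with prescribed overshoot and rate. This multiple is worst-case optimal up to rounding. Open questions include the optimal factor in a fixed state dimension, and bounds that weight each refusal by the loss it causes in the high-level objective.

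\begin{thebibliography}{99}
\bibitem{ngc} E. Niep\"otter, A. Grimm, and T. Cunis, ``Novel multi-objective switched model predictive control with feasibility and stability guarantees,'' arXiv:2511.12145, 2025.
\bibitem{branicky} M. S. Branicky, ``Multiple Lyapunov functions and other analysis tools for switched and hybrid systems,'' IEEE Trans. Automat. Contr., vol. 43, no. 4, 1998.
\bibitem{magni} L. Magni, R. Scattolini, and M. Tanelli, ``Switched model predictive control for performance enhancement,'' Int. J. Control, vol. 81, no. 12, 2008.
\bibitem{mueller} M. A. M\"uller and F. Allg\"ower, ``Improving performance in model predictive control: Switching cost functionals under average dwell-time,'' Automatica, vol. 48, no. 2, 2012.
\bibitem{trodden} B. A. Hernandez Vicente and P. Trodden, ``Switching tube-based MPC: Characterization of minimum dwell-time for feasible and robustly stable switching,'' IEEE Trans. Automat. Contr., vol. 64, no. 10, 2019.
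\bibitem{bemporad} A. Bemporad and D. Mu\~noz de la Pe\~na, ``Multiobjective model predictive control,'' Automatica, vol. 45, no. 12, 2009.
\bibitem{eichfelder} G. Eichfelder, L. Gr\"une, L. Kr\"ugel, and J. Schie{\ss}l, ``Relaxed dissipativity assumptions and a simplified algorithm for multiobjective MPC,'' Comput. Optim. Appl., doi:10.1007/s10589-022-00398-4.
\bibitem{didier} A. Didier, A. Zanelli, K. P. Wabersich, and M. N. Zeilinger, ``Predictive stability filters for nonlinear dynamical systems affected by disturbances,'' arXiv:2401.11183, 2024.
\bibitem{hespanha} J. P. Hespanha and A. S. Morse, ``Switching between stabilizing controllers,'' Automatica, vol. 38, no. 11, 2002.
\bibitem{sha} L. Sha, ``Using simplicity to control complexity,'' IEEE Software, vol. 18, no. 4, 2001.
\bibitem{wintz} P. Wintz, R. Sanfelice, and J. Hespanha, ``Global asymptotic stability of nonlinear systems while exploiting properties of uncertified feedback controllers via opportunistic switching,'' in Proc. American Control Conference, 2022.
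\bibitem{lumo} Y. Lu and Y. Mo, ``Ensuring the safety of uncertified linear state-feedback controllers via switching,'' arXiv:2205.08817, 2022.
\bibitem{li} Y. Li, J. A. Preiss, N. Li, Y. Lin, A. Wierman, and J. Shamma, ``Online switching control with stability and regret guarantees,'' arXiv:2301.08445, 2023.
\bibitem{gomes} C. Gomes, R. M. Jungers, B. Legat, and H. Vangheluwe, ``Minimally constrained stable switched systems and application to co-simulation,'' arXiv:1809.02648, 2018.
\bibitem{nakamura} M. Nakamura, K. Ito, and H. Ishii, ``Online switching control as learning with experts,'' arXiv:2611.18352, 2026.
\bibitem{sleator} D. D. Sleator and R. E. Tarjan, ``Amortized efficiency of list update and paging rules,'' Commun. ACM, vol. 28, no. 2, 1985.
\bibitem{kz} J. K\"ohler and M. N. Zeilinger, ``A model predictive control framework with robust stability guarantees under unbounded disturbances,'' arXiv:2207.10216.
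\bibitem{jiang} Z.-P. Jiang and Y. Wang, ``Input-to-state stability for discrete-time nonlinear systems,'' Automatica, vol. 37, no. 6, 2001.
\bibitem{sontag} E. D. Sontag and Y. Wang, ``Output-to-state stability and detectability of nonlinear systems,'' Systems \& Control Letters, vol. 29, no. 5, 1997.
\bibitem{gsw} L. Gr\"une, E. D. Sontag, and F. R. Wirth, ``Asymptotic stability equals exponential stability, and ISS equals finite energy gain---if you twist your eyes,'' Systems \& Control Letters, vol. 38, no. 2, 1999.
\bibitem{gruene} L. Gr\"une, ``Input-to-state dynamical stability and its Lyapunov function characterization,'' IEEE Trans. Automat. Contr., vol. 47, no. 9, 2002.
\end{thebibliography}

\end{document}
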